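# A Short Proof of the Stability Theorem for Constraint-Tightening Stochastic Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given for the theorem of Lorenzen, Dabbene, Tempo and Allgöwer that their Stochastic Model Predictive Control scheme renders the minimal robust positively invariant set of the LQ-optimal controller asymptotically stable in probability. The setting is a linear system with bounded, independent and identically distributed additive disturbances. As in the original analysis, the prestabilizing gain is LQ-optimal, the terminal region is a neighborhood of the minimal invariant set, the region of operation is compact, and the shifted candidate solution is feasible with probability bounded away from zero. The proof rests on one explicit Lyapunov function, whose decrease follows from completing a square, and it yields geometric convergence rates. An example shows that the hypothesis on the candidate solution cannot be omitted.

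## I. Introduction

Stability of Model Predictive Control (MPC) is usually established by shifting the previous optimal input sequence and comparing costs. In Stochastic MPC (SMPC), the constraints can be tightened so that this candidate solution is always feasible [2], at the price of a smaller feasible region. Alternatively, a constraint on the first predicted step keeps the optimization problem solvable [3], but does not by itself give stability. Lorenzen, Dabbene, Tempo and Allgöwer [1] combined both ideas in a scheme whose candidate solution may fail with probability at most $\varepsilon_f<1$. Their main stability result [1, Theorem 2] states that the minimal robust positively invariant set $\mathbb X_\infty$ of the LQ-optimal controller is asymptotically stable in probability.

The proof in [1] has a deterministic and a probabilistic part. In the first, the state is split into two auxiliary trajectories. Convergence is obtained from a theorem of Chisci, Rossiter and Zappa [4] and input-to-state stability (ISS), and it is made uniform by a theorem on attractors and a finite covering. The second part estimates the probability of a long run of feasible candidates and applies the Borel–Cantelli and Fatou lemmas.

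Muñoz-Carpintero and Cannon extended this analysis to nonlinear systems, using Markov chain theory in [5] and a direct counting argument in [6]. Both papers assume an ISS-Lyapunov function for the closed loop, which must in particular decrease when the disturbance is zero. Such a function would still have to be constructed here, since a bound on $\varepsilon_f$ does not say for which disturbances the candidate is feasible.

The contribution of this paper is a proof of [1, Theorem 2] in which the deterministic convergence analysis is reduced to a single inequality. We use the function

$$U=\text{squared distance to }\mathbb X_\infty\;+\;\text{optimal cost of deviating from the LQ controller}.$$

With the distance measured in the Riccati norm, a deviation from the LQ input adds to the first term no more than shifting the solution removes from the second. The disturbance drops out altogether. Stability, a uniform bound on the number of feasible candidates needed to reach the terminal region, and a convergence rate all follow. The argument needs no convergence theorem from Robust MPC, no ISS or attractor theory, no continuity of the value function, and no limit theorem of probability.

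Several ingredients are borrowed. The decrease of the deviation cost under shifting is used in [4], and its relation to the quadratic cost is classical, see [7, Chapter 3]. Minimizing over an invariant set to obtain a Lyapunov function for that set is an idea of Mayne, Seron and Raković [8]. There the minimization is part of the controller, whereas here it occurs only in the analysis. For a comparison of tube formulations see [9]. Lemma 1 below and the use of runs of feasible candidates are from [1], and bounding the length of a run by a Lyapunov function appears in [6]. All steps needed for the theorem are proved here.

Section II describes the control problem and Section III the algorithm of [1]. Section IV contains the stability proof, the resulting average performance, and a discussion of the hypothesis on the candidate solution. Section V concludes.

*Notation:* The $j$-th row of a matrix $H$ is $[H]_j$, and $\|x\|_P^2=x^\top Px$. The Euclidean distance from $x$ to a set $\mathbb S$ is $\|x\|_{\mathbb S}$, and $\mathbb B$ is the open unit ball. We write $\oplus$ for the Minkowski sum and $\ominus$ for the Pontryagin difference. The index $k$ refers to closed-loop time and $l$ to prediction time.

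## II. Problem Setup

### A. System and Constraints

The system is

$$x_{k+1}=Ax_k+Bu_k+B_ww_k \tag{1}$$

with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$.

**Assumption 1 (Disturbance).** The $w_k$ are independent and identically distributed, with zero mean and bounded, convex support $\mathbb W$.

The input must satisfy $Gu_k\le g$. Each state inequality $[H]_jx\le[h]_j$ may be violated with probability at most $[\varepsilon]_j$.

### B. Predictions and Cost

Let $Q\succ0$ and $R\succ0$, let $K$ be a gain for which $A_{cl}=A+BK$ is Schur, and let $P\succ0$ solve

$$A_{cl}^\top PA_{cl}+Q+K^\top RK=P. \tag{2}$$

A *plan at $x$*, with horizon $T$, is a nominal trajectory $z_{l+1}=Az_l+Bv_l$, $l\in[0,T-1]$, with $z_0=x$. It is determined by $x$ and its *deviations*

$$c_l=v_l-Kz_l .$$

Up to an irrelevant constant, its cost in [1] is

$$J_T=\sum_{l=0}^{T-1}\big(\|z_l\|_Q^2+\|v_l\|_R^2\big)+\|z_T\|_P^2 .$$

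A set $\mathbb S$ is *robust positively invariant* (RPI) if $A_{cl}\mathbb S\oplus B_w\mathbb W\subseteq\mathbb S$. The smallest nonempty closed RPI set is denoted by $\mathbb X_\infty$. It is compact.

## III. Constraint Tightening and Control Algorithm

This section restates the scheme of [1, Section III]. The tightened constraints are written as probabilities rather than through their quantiles.

### A. Constraint Tightening

Let the prediction error be $e_0=0$, $e_{l+1}=A_{cl}e_l+B_ww_l$, driven by independent copies of the disturbance. Given levels $\varepsilon_u,\varepsilon_T\in[0,1)$ and a terminal region $\mathbb X_f=\{x\mid H_fx\le h_f\}$, the *basic tightening* requires, for every row $j$,

$$\mathbb P\{[H]_j(z_l+e_l)\le[h]_j\}\ge1-[\varepsilon]_j,\qquad l\in[1,T], \tag{3a}$$

$$\mathbb P\{[G]_j(v_l+Ke_l)\le[g]_j\}\ge1-\varepsilon_u,\qquad l\in[0,T-1], \tag{3b}$$

$$\mathbb P\{[H_f]_j(z_T+e_T)\le[h_f]_j\}\ge1-\varepsilon_T. \tag{3c}$$

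The *refined tightening* [1, Section III-C] uses a confidence region $\mathbb W_f\subseteq\mathbb W$. It requires the same inequalities to hold also when the first $i$ disturbances are frozen at arbitrary values in $\mathbb W_f$, for all $i<l$ in (3a) and (3b), and for all $i\le T$ in (3c).

Either tightening may be used below. Each amounts to polyhedral constraints $z_l\in\mathbb Z_l$, $v_l\in\mathbb V_l$, $z_T\in\mathbb Z_f$, and both give the same set $\mathbb Z_1$. A plan satisfying these constraints is called *admissible*. The terminal region is an RPI polytope such that

$$A_{cl}x\in\mathbb Z_1\quad\text{and}\quad GKx\le g\qquad\text{for all }x\in\mathbb X_f. \tag{4}$$

### B. First Step Constraint and Control Law

A set $\mathbb S$ is *robust control invariant* if at every $x\in\mathbb S$ there is an admissible plan with $z_1\in\mathbb S\ominus B_w\mathbb W$. Let $\mathcal C$ be the largest such set, denoted by $C_{T,x}^\infty$ in [1]. A plan is *feasible* if it is admissible and satisfies the first step constraint

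$$z_1\in\mathcal C\ominus B_w\mathbb W. \tag{5}$$

At $x\in\mathcal C$, the controller minimizes $J_T$ over the feasible plans and applies the first input of the minimizer. We write $V(x)$ for the optimal value of this strictly convex program and $c_l^*(x)$ for the optimal deviations. The closed loop is

$$x^+=A_{cl}x+Bc_0^*(x)+B_ww, \tag{6}$$

and by (5) it remains in $\mathcal C$.

**Definition 1 (Candidate Solution).** The candidate solution is the plan at $x^+$ with deviations $\big(c_1^*(x),\dots,c_{T-1}^*(x),0\big)$.

Its inputs are $v_{l+1}^*+KA_{cl}^lB_ww$ for $l\in[0,T-1]$, where $v_T^*=Kz_T^*$. It is therefore the shifted solution of [1, Definition 3].

## IV. Properties of the Closed Loop

### A. Asymptotic Stability

**Definition 2 (Asymptotic Stability in Probability).** A compact set $\mathbb S$ is asymptotically stable in probability, with a neighborhood $\mathcal N$ of $\mathbb S$ as region of attraction, if the following two conditions hold.

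1. For all $\epsilon>0$ and $\rho\in[0,1)$ there is $\delta>0$ such that $\|x_0\|_{\mathbb S}\le\delta$ implies $\mathbb P\{\sup_{k\ge0}\|x_k\|_{\mathbb S}\ge\epsilon\}\le1-\rho$.
2. For all $\epsilon>0$ and $x_0\in\mathcal N$, we have $\mathbb P\{\sup_{k>k'}\|x_k\|_{\mathbb S}<\epsilon\}\to1$ as $k'\to\infty$.

**Assumption 2.**

- $K$ is the unconstrained LQ-optimal gain, that is, $K=-\Psi^{-1}B^\top PA$ with $\Psi=R+B^\top PB$.
- $\mathbb X_\infty\oplus\lambda\mathbb B\subseteq\mathbb X_f$ for some $\lambda>0$.
- $\mathcal C$ is compact.

**Assumption 3 (Candidate Solution).** There is $\varepsilon_f\in[0,1)$ such that, for each $x\in\mathcal C$, the candidate solution at $x^+$ is feasible with probability at least $1-\varepsilon_f$.

Assumptions 1 and 2 are those of [1]. Assumption 3 is not displayed there as a numbered hypothesis, but it is the meaning of $\varepsilon_f$ throughout [1, Section IV] and is used in the proof of [1, Lemma 3]. Section IV-C shows that the theorem is false without it.

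To state convergence rates, let

$$d(x)=\min_{\xi\in\mathbb X_\infty}\|x-\xi\|_P .$$

This distance is bounded above and below by positive multiples of $\|x\|_{\mathbb X_\infty}$.

**Theorem 1 (Asymptotic Stability).** *Under Assumptions 1–3, the set $\mathbb X_\infty$ is asymptotically stable in probability for (6), with region of attraction $\mathcal C$. Moreover, there are $\alpha\in(0,1)$, $\beta\in[0,1)$, $M>0$ and an integer $N\ge1$ such that, for all $x_0\in\mathcal C$ and $k\ge N$,*

$$\mathbb P\Big\{\sup_{i\ge2k}d(x_i)^2>M(1-\alpha)^k\Big\}\le\mathbb P\{x_k\notin\mathbb X_f\}\le\beta^{\lfloor k/N\rfloor}. \tag{7}$$

The proof uses the completion of squares

$$\|x\|_Q^2+\|u\|_R^2+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u-Kx\|_\Psi^2 . \tag{8}$$

Indeed, as a function of $u$, the left side has quadratic part $\|u\|_\Psi^2$, is minimal at $u=Kx$, and has minimum $\|x\|_P^2$ by (2). Summing (8) along a plan at $x$ gives

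$$J_T=\|x\|_P^2+\sum_{l=0}^{T-1}\|c_l\|_\Psi^2 . \tag{9}$$

The controller therefore minimizes the sum in (9). Our Lyapunov function is

$$U(x)=d(x)^2+D(x),\qquad D(x)=\sum_{l=0}^{T-1}\|c_l^*(x)\|_\Psi^2 .$$

The first lemma evaluates $U$ on the terminal region, and the second gives its decrease.

**Lemma 1 (Terminal Region).** *Under Assumptions 1 and 2, $\mathbb X_f\subseteq\mathcal C$ and the optimal deviations vanish on $\mathbb X_f$. Consequently, for $x\in\mathbb X_f$ and every $w\in\mathbb W$, we have $U(x)=d(x)^2$ and $x^+\in\mathbb X_f$, and the candidate solution is feasible.*

*Proof.* Take the plan at $x\in\mathbb X_f$ with zero deviations. The predicted state $\hat x_l=z_l+e_l$ obeys $\hat x_{l+1}=A_{cl}\hat x_l+B_ww_l$, so it stays in $\mathbb X_f$, and $v_l+Ke_l=K\hat x_l$. In view of (4), the events in (3b) and (3c) hold for all disturbance values. Also $A_{cl}\hat x_{l-1}\in\mathbb Z_1$, which says that (3a) holds for any fixed values of $w_0,\dots,w_{l-2}$. Averaging over the disturbances that are not frozen shows that the plan is admissible for either tightening.

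Since $z_1=A_{cl}x\in\mathbb X_f\ominus B_w\mathbb W$, the set $\mathbb X_f$ is robust control invariant. Hence $\mathbb X_f\subseteq\mathcal C$, and the plan satisfies (5). It is optimal by (9). The successor $x^+=A_{cl}x+B_ww$ lies in $\mathbb X_f$, and the candidate there is again the plan with zero deviations. ∎

**Lemma 2 (Decrease).** *Let Assumptions 1 and 2 hold, and choose $\alpha\in(0,1)$ with $Q\succeq\alpha P$. If $x\in\mathcal C$, $w\in\mathbb W$, and the candidate solution at $x^+$ is feasible, then*

$$U(x^+)\le U(x)-\alpha\,d(x)^2. \tag{10}$$

*Proof.* Put $c=c_0^*(x)$, and write $x=\xi+\zeta$ with $\xi\in\mathbb X_\infty$ and $\|\zeta\|_P=d(x)$. The point $A_{cl}\xi+B_ww$ lies in $\mathbb X_\infty$ and differs from $x^+$ by $A\zeta+B(K\zeta+c)$. Applying (8) to the pair $(\zeta,K\zeta+c)$ yields

$$d(x^+)^2\le\|\zeta\|_P^2-\|\zeta\|_Q^2+\|c\|_\Psi^2\le(1-\alpha)\,d(x)^2+\|c\|_\Psi^2 .$$

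The candidate is feasible and its deviations omit $c$, so

$$D(x^+)\le D(x)-\|c\|_\Psi^2 .$$

Adding the two inequalities gives (10). ∎

*Proof (Theorem 1).* By Assumption 2 there is $r>0$ such that $d(x)<r$ implies $x\in\mathbb X_f$. By Lemmas 1 and 2, a trajectory in $\mathbb X_f$ stays there and satisfies

$$d(x_{k+1})^2\le(1-\alpha)\,d(x_k)^2 \tag{11}$$

for all disturbances. This proves condition 1 of Definition 2.

The finite convex function $V$ is bounded on the polytope $\mathcal C$ by its largest value at a vertex.¹ Since $D\le V$, we have $0\le U\le M$ on $\mathcal C$ for some $M>0$. Fix an integer $N>M/(\alpha r^2)$.

If the candidate is feasible at times $k+1,\dots,k+N$, then $x_{k+N}\in\mathbb X_f$. Otherwise, by invariance, none of $x_k,\dots,x_{k+N}$ would lie in $\mathbb X_f$, and by (10) the function $U$ would drop by at least $N\alpha r^2>M$.

By Assumption 3 and independence of the disturbances, such a run has probability at least $(1-\varepsilon_f)^N$, conditionally on $x_0,\dots,x_k$. With $\beta=1-(1-\varepsilon_f)^N<1$, invariance of $\mathbb X_f$ gives

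$$\mathbb P\{x_{k+N}\notin\mathbb X_f\}\le\beta\,\mathbb P\{x_k\notin\mathbb X_f\}.$$

Iteration proves the second inequality in (7). The first follows from (11) and $d^2\le U\le M$. Letting $k\to\infty$ in (7) proves condition 2. ∎

¹ In [1], $\mathcal C$ is taken to be a polytope, but compactness is enough. The pairs $(z_0,z_1)$ of admissible plans form a polyhedron. Intersect it with a box containing $\mathcal C\times(\mathcal C\ominus B_w\mathbb W)$, and fix one admissible plan for each vertex of the resulting polytope. Any feasible plan at a point of $\mathcal C$ has the same $(z_0,z_1)$ as a convex combination of these finitely many plans. That combination is feasible too, and its cost is at most the largest of theirs.

### B. Asymptotic Average Performance

The same identity gives the exact average cost, by a summation similar to that in [6, Theorem 8].

**Corollary 1.** *Under Assumptions 1–3, for every $x_0\in\mathcal C$,*

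$$\lim_{t\to\infty}\frac1t\sum_{k=0}^{t}\mathbb E\big\{\|x_k\|_Q^2+\|u_k\|_R^2\big\}=\mathbb E\big\{\|B_ww\|_P^2\big\}.$$

*Proof.* Since $w_k$ has zero mean and is independent of $x_k$, (8) gives

$$\mathbb E\big\{\|x_k\|_Q^2+\|u_k\|_R^2\big\}=\mathbb E\big\{\|B_ww\|_P^2\big\}+\mathbb E\big\{\|x_k\|_P^2-\|x_{k+1}\|_P^2\big\}+\mathbb E\big\{\|c_0^*(x_k)\|_\Psi^2\big\}.$$

The second term on the right telescopes to a bounded sum. The third is at most $M\,\mathbb P\{x_k\notin\mathbb X_f\}$ by Lemma 1, and so is summable by (7). ∎

This contains [1, Corollary 2]. The performance bound of [1, Theorem 1] for gains that are not LQ-optimal is a separate statement and is not considered here.

### C. Discussion: Feasibility of the Candidate Solution

One might expect Assumption 3 to be automatic for the refined tightening. However, [1, Proposition 3] concerns admissibility of the candidate and does not cover the first step constraint (5). In the following example, Assumptions 1 and 2 hold but attractivity fails, for either tightening. Thus $\varepsilon_f$ in [1, Theorem 2] must refer to the complete online problem, as it does in Assumption 3.

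**Example 1.** Write $x=(a,b,y)$ and $s=y+u$, and consider the controllable system

$$a^+=2a+s,\qquad b^+=s+w,\qquad y^+=b,$$

with $Q=I$, $R=1$, the LQ-optimal gain $K$, and $\mathbb W=[-\sigma,\sigma]$. Impose $|u|\le3$ and chance constraints on the four inequalities $\pm a\le2$, $\pm y\le1+\sigma$. Fix all probability levels, including that of $\mathbb W_f$, arbitrarily in $(0,1)$. Since $w$ does not enter $a^+$ or $y^+$,

$$\mathbb Z_1=\{|a|\le2,\ |y|\le1+\sigma\},\qquad \mathbb V_0=[-3,3].$$

*Choice of the data.* By approximating a ball of the norm $\|\cdot\|_P$, choose a polytopic neighborhood $\mathbb X_f$ of the origin that $A_{cl}$ maps into its own interior. Scale it so that it lies in $[-\tfrac12,\tfrac12]^3$ and $|Kx|\le3$ on it. Take $\sigma\in(0,\tfrac14]$ so small that both $\mathbb X_f$ and $\tfrac12\mathbb X_f$ are RPI. Then (4) holds and $\mathbb X_\infty\subseteq\tfrac12\mathbb X_f$, which gives the second item of Assumption 2.

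Next, choose an integer $\nu\ge1$ with $\theta=2^\nu/(2^\nu-1)<1+\sigma$, and set $T=\nu+3$. Let $w$ be a centered Gaussian truncated to $\mathbb W$, and let $\mathbb W_f$ be the shortest symmetric confidence interval. All tightening offsets tend to zero with the variance. For a sufficiently small variance, therefore,

$$\mathbb Z_l\supseteq\{|a|\le1,\ |y|\le\theta\},\qquad\mathbb V_l\supseteq[-\tfrac52,\tfrac52],\qquad0\in\mathbb Z_f\subseteq\mathbb Z_T .$$

*The set $\mathcal C$.* We claim that $\mathcal C$ is the polytope $\mathbb S$ of those $x$ for which some $s$ satisfies

$$|b|\le1+\sigma,\qquad|s|\le1,\qquad|2a+s|\le1,\qquad|s-y|\le3. \tag{12}$$

Given (12), put $a_1=2a+s$ and take the plan with $s_0=s$, $s_1=\dots=s_\nu=-\theta a_1$ and $s_{\nu+1}=s_{\nu+2}=0$. Along this plan,

$$a_{1+i}=a_1\frac{2^\nu-2^i}{2^\nu-1}\quad(0\le i\le\nu),\qquad y_1=b,\qquad y_{l+2}=s_l .$$

Moreover, $a_l=0$ for $l>\nu$, $z_T=0$, and $|v_l|=|s_l-y_l|\le\tfrac52$ for $l\ge1$. The plan is thus admissible. Every successor $(a_1,s+w,b)$ satisfies (12) with $-a_1$ in place of $s$. Hence $\mathbb S$ is robust control invariant and $\mathbb S\subseteq\mathcal C$.

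Conversely, $z_1\in\mathbb Z_1$ forces $|b|\le1+\sigma$ throughout $\mathcal C$. By (5), every feasible plan then has $|s+w|\le1+\sigma$ for all $w\in\mathbb W$, that is, $|s|\le1$. If such a plan had $|2a+s|>1$, the quantity $|a|-1$ would at least double in each later closed-loop step, eventually contradicting $z_1\in\mathbb Z_1$. Together with $v_0\in\mathbb V_0$, this shows that every feasible plan satisfies (12). Hence $\mathcal C=\mathbb S$, and Assumption 2 holds.

*Failure of attractivity.* The state $x_0=(1,0,0)$ belongs to $\mathcal C$. Whenever $a=1$, (12) forces $s=-1$. Therefore $a_k=1$ for all $k$ and all disturbance sequences, whereas $|a|\le\tfrac14$ on $\mathbb X_\infty$. The controller keeps planning an action $s<-1$ for a later step, and the first step constraint never allows it to be applied.

## V. Conclusions

For the SMPC scheme of [1], under Assumptions 1 and 2, the squared Riccati distance to $\mathbb X_\infty$ plus the optimal deviation cost satisfies the decrease condition (10) whenever the candidate solution is feasible. If that event has probability bounded away from zero, asymptotic stability in probability, geometric convergence and the LQ-optimal average cost follow by elementary estimates. Example 1 shows that this probability has to be assessed with the first step constraint included. Designing that constraint so as to guarantee a prescribed value of $\varepsilon_f$ with little conservatism is a natural next step.
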